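\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SZ}{\mathsf{ShEx_0}}
\newcommand{\NONE}{\text{\upshape\ttfamily 0}}
\newcommand{\ONE}{\text{\upshape\ttfamily 1}}
\newcommand{\MAYBE}{\text{\upshape\ttfamily ?}}
\newcommand{\PLUS}{\text{\upshape\ttfamily +}}
\newcommand{\MANY}{\text{\upshape\ttfamily *}}
\newcommand{\typing}{\mathit{typing}}
\newcommand{\Typesets}{\mathit{Typesets}}
\newcommand{\nb}{\mathit{nb}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dbl}{\,\mathord{:}\,}

\title{How Often Must a Shape Graph Be Revised?\\ Mind Changes in Inference from Typed Graphs}
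\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many times an inference algorithm has to revise a Shape Expression Schema while the typed RDF graph it observes keeps growing. The optimal number of revisions is the length of the longest chain of schemas in which each accepts more graphs than its predecessor and changes no type in the graphs already accepted. For \emph{shape graphs} ($\SZ$) with $n$ types and a fixed set of edge labels, we show that this number is $2^{n-o(n)}$, although a shape graph has only $O(n^2)$ edges. We also classify all fragments obtained by restricting the multiplicities. The number of revisions is exponential if the multiplicity $\ONE$ is allowed together with $\PLUS$ or $\MANY$, and polynomial in every other case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

RDF data sets grow, and a schema inferred from today's data may have to be replaced tomorrow. Each replacement has a cost, because queries and applications are written against the schema. It is therefore useful to know not only that an inference algorithm eventually finds the right schema, but also how many other schemas it announces on the way.

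We study this question in the setting of Groz, Lemay, Staworko, and Wieczorek~\cite{GLSW21}. Schemas are \emph{shape graphs}, the fragment $\SZ$ of Shape Expression Schemas~\cite{SBLHPS15,SW19} in which a type is defined by a list of atoms with multiplicities $\ONE$, $\MAYBE$, $\PLUS$, and $\MANY$. The input is a \emph{typed graph}, where each node carries the full, nonempty set of types that it satisfies. An algorithm is \emph{complete} if it returns the goal schema whenever its input includes a suitable characteristic graph. Consider this variation on the running example of~\cite{GLSW21}:
\begin{align*}
\mathsf{Bug}&\to \mathtt{descr}\dbl\mathsf{str},\ \mathtt{submittedBy}\dbl\mathsf{Employee}\\
\mathsf{User}&\to \mathtt{name}\dbl\mathsf{str},\ \mathtt{email}\dbl\mathsf{str}\MAYBE\\
\mathsf{Employee}&\to \mathtt{name}\dbl\mathsf{str},\ \mathtt{email}\dbl\mathsf{str}
\end{align*}
If we let any $\mathsf{User}$ submit a bug, more graphs become valid, and each graph that was valid keeps exactly its types. The same happens if we then add the atom $\mathtt{related}\dbl\mathsf{Bug}\MANY$ to $\mathsf{Bug}$. We call such a sequence of schemas a \emph{chain}. Not every relaxation continues a chain: making the email of an employee optional would turn existing users into employees. A complete algorithm can be led through all schemas of a chain, since the data that convinces it of one schema is consistent with all later ones.

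There are reasons to expect chains to be short. With $n$ types and $\sigma$ labels, a shape graph consists of $\sigma n^2$ multiplicities, each with five possible values. Typed graphs are also very informative, since they say which types a node lacks. Indeed, a majority vote among the schemas consistent with past examples mistypes at most $\sigma n^2\log_2 5$ examples, by the halving argument~\cite{Li88}.

We show that chains can nevertheless have length $2^{n-o(n)}$, already with one edge label, and that their length is always $O(\sigma n^32^n)$. The long chain repeatedly \emph{lowers} multiplicities, in a way that excludes only data that the current schema cannot yet produce.

We then identify the features responsible. Exponential chains exist precisely when $\ONE$ is available together with $\PLUS$ or $\MANY$. In particular, forbidding $\ONE$ alone makes all chains polynomial, even though mandatory, optional, and unbounded edges remain. With only $\ONE$ and $\MAYBE$, the longest chain has length $\Theta(\sigma n^3)$. Chains are also polynomial in the absence of \emph{obfuscated} types, which form the delicate case of the inference algorithm of~\cite{GLSW21}.

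Section~\ref{sec:basics} recalls basic notions. Section~\ref{sec:framework} relates revisions to chains and states the main theorem. Section~\ref{sec:chains} develops tools for analyzing a chain. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper bounds and construct the long chains. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Basic notions}
\label{sec:basics}

\paragraph{Shape graphs.}
Let $\Gamma$ be a set of $n$ types and $\Sigma$ a set of $\sigma\ge1$ edge labels. We treat $n$ and $\sigma$ as parameters. The basic intervals are $\NONE=[0;0]$, $\ONE=[1;1]$, $\MAYBE=[0;1]$, $\PLUS=[1;\infty]$, and $\MANY=[0;\infty]$. A \emph{context} is a pair $C=(t,a)\in\Gamma\times\Sigma$. A \emph{shape graph} $S$ assigns to each context a \emph{fragment} $S(C)$, which gives each type $u$ a basic interval, its \emph{arity}. We write a fragment as a product of \emph{atoms} $u^\mu$, omitting those of arity $\NONE$. When a single label $a$ is in use, we write $t\to S(t,a)$. For $M\subseteq\{\ONE,\MAYBE,\PLUS,\MANY\}$, the class $\SZ(M)$ consists of the shape graphs with arities in $M\cup\{\NONE\}$.

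A type is \emph{mandatory} in a fragment if its minimum arity is $1$, and \emph{unbounded} if its maximum arity is $\infty$. A fragment \emph{absorbs} a set $T\subseteq\Gamma$ if $T$ contains an unbounded type.

\paragraph{Typings.}
A finite bag of subsets of $\Gamma$ \emph{matches} a fragment if one can pick a type from each member so that the number of times each type is picked lies in its arity. A \emph{neighborhood} $w=(w_a)_{a\in\Sigma}$ has one such bag for each label. It is \emph{over} a family $X$ if all members of its bags belong to $X$. We put
\[
F_S(w)=\{t\in\Gamma\mid w_a\text{ matches }S(t,a)\text{ for all }a\in\Sigma\}.
\]
Enlarging members of $w$ can only enlarge $F_S(w)$.

A \emph{graph} has a finite set $N$ of nodes and a set $E\subseteq N\times\Sigma\times N$ of edges. Given $\tau:N\to2^\Gamma$, the neighborhood $\nb_\tau(v)$ has a member $\tau(v')$ in its $a$-bag for each edge $(v,a,v')$. The map $\tau$ is \emph{valid} for $S$ if $\tau(v)\subseteq F_S(\nb_\tau(v))$ for all $v$. As usual for ShEx~\cite{SBLHPS15,SW19}, the \emph{typing} $\typing_S$ is the greatest valid map. It satisfies these inclusions with equality, and it is the limit of the decreasing sequence
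\[
\tau^0(v)=\Gamma,\qquad \tau^{d+1}(v)=F_S(\nb_{\tau^d}(v)).
\]
Hence the types of a node depend only on the part of the graph reachable from it.

\paragraph{Typed languages.}
A \emph{typed graph} is a graph together with a map $\tau$. It belongs to $L(S)$ if $\tau=\typing_S$ and no $\tau(v)$ is empty. We write $S\equiv S'$ if $L(S)=L(S')$. A disjoint union $G\uplus G'$ is in $L(S)$ iff both parts are. The family $\Typesets(S)$ consists of the sets $\tau(v)$ that occur in $L(S)$.

We use two simple constructions. First, the \emph{skeleton} of $S$ has nodes $\Gamma$ and an edge $(t,a,u)$ whenever $u$ is mandatory in $S(t,a)$. The map $t\mapsto\{t\}$ is valid on it, so every type occurs in some typeset. Second, any neighborhood $w$ over $\Typesets(S)$ is realized by a new root placed above disjoint graphs from $L(S)$. If $F_S(w)\neq\emptyset$, the result is in $L(S)$. Thus the typesets of $S$ are exactly the nonempty sets $F_S(w)$ with $w$ over $\Typesets(S)$.

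\section{Learning framework}
\label{sec:framework}

A \emph{learner} maps each typed graph, taken up to isomorphism, to a shape graph, or it abstains. As in~\cite{GLSW21}, it is \emph{complete} for a class $\cC\subseteq\SZ$ if each $S\in\cC$ has a characteristic graph $G_S\in L(S)$ such that, for all $G'\in L(S)$, the answer on $G_S\uplus G'$ is equivalent to $S$.

\begin{definition}
A \emph{presentation} is a sequence $G_1,\ G_1\uplus G_2,\ G_1\uplus G_2\uplus G_3,\dots$ of graphs in $L(S)$, for some $S\in\cC$. A learner makes a \emph{revision} whenever its answer is not equivalent to its most recent earlier answer. A \emph{chain} of length $h$ is a sequence of shape graphs with $L(S_0)\subsetneq\dots\subsetneq L(S_h)$. The \emph{height} of $\cC$ is the greatest length of a chain in $\cC$.
\end{definition}

Revisions are the \emph{mind changes} of inductive inference. The next statement is the finite case of a theorem of Luo and Schulte~\cite{LS06}, adapted to typed graphs.

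\begin{proposition}
\label{prop:height}
Let $\cC$ have height $h$. Every learner complete for $\cC$ makes at least $h$ revisions on some presentation, and some complete learner never makes more than $h$.
\end{proposition}

\begin{proof}
Given a chain, present $G_{S_0},\ G_{S_0}\uplus G_{S_1},\dots$. By completeness, the answers are equivalent to $S_0,S_1,\dots$ in turn.

Conversely, rank each language of $\cC$ by the greatest length of a chain in $\cC$ starting from it. If exactly one of the languages containing the input has the largest rank, return a shape graph for it, and otherwise abstain. The set of candidates shrinks along a presentation, so each revision lowers the rank. For completeness, let $G_S$ be the union of one graph from $L(S)\setminus L'$ for each language $L'\not\supseteq L(S)$ of $\cC$. Then all candidates contain $L(S)$, and $L(S)$ alone has the largest rank.
\end{proof}

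Our main result is the following. Its lower bounds use only one label.

\begin{theorem}
\label{thm:main}
Let $M\subseteq\{\ONE,\MAYBE,\PLUS,\MANY\}$.
\begin{enumerate}
\item The height of $\SZ$ is at least $2^{n-O(n\log\log n/\log n)}$ and at most $O(\sigma n^32^n)$.
\item If $M$ contains $\ONE$ and at least one of $\PLUS$ and $\MANY$, the height of $\SZ(M)$ is at least $2^{n/4-o(n)}$.
\item For every other $M$, the height of $\SZ(M)$ is $O(\sigma^4n^{12})$. For $M=\{\ONE,\MAYBE\}$ it is $\Theta(\sigma n^3)$.
\end{enumerate}
\end{theorem}

\paragraph{The role of abstention.}
Every answer $S$ of the learner in Proposition~\ref{prop:height} has the input in $L(S)$. If an answer is always required, the learner can replace abstention by the shape graph with all arities $\MANY$, for which every assignment of types is valid. It then makes at most $2h+2$ revisions. The formal soundness condition of~\cite{GLSW21} is stronger: \emph{every} input must belong to the language of the answer. Our lower bounds apply to such learners too. The polynomial upper bounds do not in general, because these learners must keep choosing among incomparable candidates. The argument is in the style of Angluin~\cite{An90}.

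\begin{proposition}
A learner whose answer always has the input in its language makes $2^{\Omega(n)}$ revisions on some presentation for $\SZ(\{\ONE,\MAYBE\})$.
\end{proposition}

\begin{proof}
Let $k$ be even, and let $I\subseteq\{1,\dots,k\}$ have size $k/2$. Take types $e,e'$ with empty definitions, and
\begin{gather*}
u_0\to u_0^{\ONE}e^{\MAYBE},\qquad u_1\to u_0^{\ONE}e^{\ONE},\qquad u_{j+1}\to u_j^{\ONE}e^{\MAYBE}\quad(1\le j<k),\\
t'\to e^{\ONE}e'^{\ONE}u_0^{\MAYBE}\cdots u_k^{\MAYBE},\qquad t\to e^{\ONE}e'^{\ONE}\textstyle\prod_{j\in I}u_j^{\MAYBE}.
\end{gather*}
Let $x_J$ start a path of $k$ nodes leading to a self-loop, where the $j$th node has a leaf child iff $j\in J$. The types of $x_J$ are $u_0$ and the $u_j$ with $j\in J$. A \emph{probe} is a node whose children are two leaves and some nodes $x_J$.

Present three probes: one with only the leaves, one with $x_\emptyset$, and one with $k/2+1$ copies of $x_{\{1,\dots,k\}}$. Whatever $I$ is, all have type $t'$ and only the first has type $t$. In any answer, the definition of $t$ therefore omits $u_0$ and all $u_j$ for $j$ in some set $J$ of size $k/2$. Now present the probe with $x_J$, typed $\{t,t'\}$. This refutes the answer and excludes only one value of $I$, the complement of $J$. We can do this $\binom{k}{k/2}-1$ times.
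\end{proof}

\section{Chains of typed languages}
\label{sec:chains}

We fix a chain $S_0,\dots,S_h$. We call the indices \emph{times}, and \emph{step $i$} leads from $S_i$ to $S_{i+1}$. Write $X_i=\Typesets(S_i)$ and $F_i=F_{S_i}$. The families $X_i$ increase. Realizing a neighborhood as in Section~\ref{sec:basics} shows that
\begin{equation}
\label{eq:stable}
\text{if $i\le j$, $w$ is over $X_i$, and $F_i(w)\ne\emptyset$, then $F_j(w)=F_i(w)$.}
\end{equation}

\paragraph{Occurrences.}
Arities need not grow along a chain. In the example of the introduction, the arity of $\mathsf{Employee}$ drops from $\ONE$ to $\NONE$. We look for quantities that are monotone, and begin by separating the lower and upper bounds of a fragment.

\begin{lemma}
\label{lem:split}
A bag matches a fragment iff both of the following hold.
\begin{itemize}
\item[\rm(L)] The mandatory types can be assigned distinct members that contain them.
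\item[\rm(U)] The members that are not absorbed can be assigned distinct types of maximum arity $1$ that they contain.
\end{itemize}
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, join each member to its types of nonzero arity. The Mendelsohn--Dulmage theorem~\cite{MD58} states that if two sets of vertices on opposite sides of a bipartite graph can each be covered by a matching, then one matching covers both. Take a matching that covers the mandatory types and the members that are not absorbed. Pick an unbounded type from each remaining member.
\end{proof}

Let $\cB_i$ be the family of all unions of typesets from $X_i$, including $\emptyset$. For a context $C$ and $B\subseteq\Gamma$, define
\[
\alpha^C_i(B)=\sum_{u\notin B}(\text{minimum arity of $u$ in $S_i(C)$}),\qquad
\beta^C_i(B)=\sum_{u\in B}(\text{maximum arity of $u$ in $S_i(C)$}).
\]
These are variants of the minimum and maximum occurrences of~\cite{GLSW21}. We omit $C$ when it is clear.

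\begin{lemma}
\label{lem:hall}
Let $C$ be a context and $i\le j$.
\begin{enumerate}
\item[\rm(a)] A bag over $X_i$ satisfies {\rm(L)} for $S_j(C)$ iff, for all $B\in\cB_i$, at least $\alpha_j(B)$ members are not subsets of $B$. It satisfies {\rm(U)} iff, for all $B\in\cB_i$, at most $\beta_j(B)$ members are subsets of $B$.
\item[\rm(b)] For $B\in\cB_i$ we have $\alpha_j(B)\le\alpha_i(B)$ and $\beta_j(B)\ge\beta_i(B)$. In particular, a typeset of $X_i$ absorbed by $S_i(C)$ is absorbed by $S_j(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequalities are clearly necessary. For sufficiency we check Hall's condition. Given a set $A$ of mandatory types, let $B$ be the union of the members disjoint from $A$. The members that meet $A$ are those not contained in $B$, and there are at least $\alpha_j(B)\ge|A|$ of them. Given $k$ members that are not absorbed, let $B$ be their union. Then $B$ contains $\beta_j(B)\ge k$ types of maximum arity $1$.

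(b) Suppose that a bag over $X_i$ matches $S_i(t,a)$. Every type occurs in $X_i$, so the bag extends to a neighborhood $w$ over $X_i$ with $t\in F_i(w)$. By~\eqref{eq:stable}, the bag matches $S_j(t,a)$.

For each type $u$ choose $T_u\in X_i$ containing $u$, with $T_u\subseteq B$ if $u\in B$. Taking each $T_u$ a number of times allowed by the arity of $u$ in $S_i(C)$ gives a bag that matches $S_i(C)$, and hence $S_j(C)$. With minimum arities, exactly $\alpha_i(B)$ members are not subsets of $B$. With maximum arities, $\beta_i(B)$ members are subsets of $B$, or arbitrarily many if $\beta_i(B)=\infty$. Now apply (a).
\end{proof}

We say that step $i$ \emph{changes} $\alpha^C$ if $\alpha_i^C$ and $\alpha^C_{i+1}$ differ on $\cB_i$, and likewise for $\beta^C$.

\paragraph{From neighborhoods to graphs.}
Graphs may have cycles, so we cannot argue upwards from their leaves. The next lemma replaces that induction.

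\begin{lemma}
\label{lem:lift}
Let $S,S'$ be shape graphs and let $X$ be a family of sets with union $\Gamma$. Suppose that for each $w$ over $X$ and each $s\in F_{S'}(w)$ there is $T\in X$ with $s\in T\subseteq F_S(w)$. Then for each node $v$ of any graph and each $s\in\typing_{S'}(v)$ there is $T\in X$ with $s\in T\subseteq\typing_S(v)$.
\end{lemma}

\begin{proof}
We prove this with the approximation $\tau^d$ in place of $\typing_S$, by induction on $d$. The case $d=0$ holds because $X$ has union $\Gamma$. Let $s\in\typing_{S'}(v)$. A witness for this picks, for each edge from $v$ to a node $v'$, a type $u\in\typing_{S'}(v')$. By induction, some set of $X$ contains $u$ and is contained in $\tau^d(v')$. These sets form a neighborhood $w$ over $X$ with $s\in F_{S'}(w)$ and $F_S(w)\subseteq\tau^{d+1}(v)$. The hypothesis now gives $T$.
\end{proof}

\begin{lemma}
\label{lem:active}
Every step changes $\alpha^C$ or $\beta^C$ for some context $C$.
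\end{lemma}

\begin{proof}
If step $i$ does not, then $F_i$ and $F_{i+1}$ agree over $X_i$, by Lemmas~\ref{lem:split} and~\ref{lem:hall}(a). Lemma~\ref{lem:lift}, with $X=X_i$ and $T=F_i(w)$, gives $\typing_{S_{i+1}}\subseteq\typing_{S_i}$ on every graph. So a graph of $L(S_{i+1})$, retyped by $S_i$, belongs to $L(S_i)\subseteq L(S_{i+1})$, and its two typings coincide. Thus $L(S_{i+1})=L(S_i)$, a contradiction.
\end{proof}

\paragraph{Counting changes.}
There can be exponentially many sets $B$, but $\alpha$ and the finite values of $\beta$ are linear in the arities. It is enough to watch a basis.

\begin{lemma}
\label{lem:linear}
Let $V_0\subseteq V_1\subseteq\dots\subseteq\{0,1\}^n$ and $x_0,x_1,\ldots\in\{0,1\}^n$. Suppose that $v\cdot x_i\le v\cdot x_{i+1}$ for all $i$ and $v\in V_i$. Then there are at most $n^2$ indices $i$ for which one of these inequalities is strict. The same holds with all inequalities reversed.
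\end{lemma}

\begin{proof}
Choose a basis from $V_0$, extend it with vectors from $V_1$, and so on. At most $n$ vectors are chosen. If some $v\in V_i$ has $v\cdot x_i\ne v\cdot x_{i+1}$, then so does a chosen vector in $V_i$. From the time a vector is chosen, its product with $x_i$ is monotone and lies in $\{0,\dots,n\}$, so it changes at most $n$ times.
\end{proof}

A set $I$ of times is \emph{steady} for $C$ if, for all $i<j$ in $I$, the fragments $S_i(C)$ and $S_j(C)$ absorb the same typesets of $X_i$.

\begin{proposition}
\label{prop:steady}
If for each context the times can be partitioned into at most $z$ steady sets, then $h=O(\sigma n^3z)$.
\end{proposition}

\begin{proof}
Fix a context and identify sets of types with their indicator vectors. Apply Lemma~\ref{lem:linear} with $x_i$ the set of mandatory types and $V_i=\{\Gamma\setminus B\mid B\in\cB_i\}$. It shows that at most $n^2$ steps change $\alpha$.

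Along a steady set $I$, the families $V_i=\{B\in\cB_i\mid\beta_i(B)<\infty\}$ increase. On them, $\beta$ is the product with the set of types of maximum arity $1$. If step $i\in I$ changes $\beta$ at $B$ and $j$ is the next time in $I$, then $\beta_i(B)<\beta_{i+1}(B)\le\beta_j(B)$. By Lemma~\ref{lem:linear}, at most $n^2+1$ steps in $I$ change $\beta$. Summing over the $\sigma n$ contexts and using Lemma~\ref{lem:active}, we get $h\le\sigma n\,(n^2+z(n^2+1))$.
\end{proof}

An interval $[p,q]$ of times is \emph{calm} if, whenever $u\in T\in X_q$, there is $T'\in X_p$ with $u\in T'\subseteq T$. New typesets may appear in a calm interval, but none is minimal among the typesets containing a given type.

\begin{proposition}
\label{prop:calm}
If the times can be partitioned into $c$ calm intervals, then $h=O(\sigma n^4c)$.
\end{proposition}

\begin{proof}
Fix a context and a calm interval $[p,q]$. Suppose that $p\le i<q$ and that $T\in X_i$ is absorbed at time $i+1$ but not at time $i$. Take $u\in T$ that is unbounded at time $i+1$, and $T'\in X_p$ with $u\in T'\subseteq T$. Then $T'$ is not absorbed at time $i$, and by Lemma~\ref{lem:hall}(b) it is not absorbed at any time in $[p,i]$. So $i+1$ is the first time in $[p,q]$ at which $u$ is unbounded. There are therefore at most $n$ such steps, and they cut $[p,q]$ into at most $n+1$ steady sets. Apply Proposition~\ref{prop:steady}.
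\end{proof}

\section{Upper bounds}
\label{sec:upper}

Following~\cite{GLSW21}, call a type $u$ \emph{obfuscated} if no typeset consists of just $u$ and its supertypes. Equivalently, the intersection of the typesets containing $u$ is not a typeset.

\begin{theorem}
\label{thm:general}
The height of $\SZ$ is $O(\sigma n^32^n)$. The class of shape graphs with at most $k$ unbounded types in each fragment has height $O(\sigma n^3(n+1)^k)$. The class of shape graphs without obfuscated types has height $O(\sigma n^6)$.
\end{theorem}

\begin{proof}
The times at which a context has a given set of unbounded types form a steady set. This gives the first two bounds, by Proposition~\ref{prop:steady}. For the third, the $n$ sets $\bigcap\{T\in X_i\mid u\in T\}$ decrease with $i$, so at most $n^2$ steps change any of them. An interval without such a step is calm, since these sets are typesets and can serve as $T'$. Apply Proposition~\ref{prop:calm}.
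\end{proof}

\begin{proposition}
\label{prop:bounded}
The height of $\SZ(\{\ONE,\MAYBE\})$ is $\Theta(\sigma n^3)$.
\end{proposition}

\begin{proof}
The upper bound is the case $k=0$ above. For the lower bound, let $k=\lfloor(n-2)/3\rfloor$. Give $u_0$, $u_0'$, and any unused types empty definitions. With one fixed label, and indices up to $k$, put
\[
u_j\to u_{j-1}^{\MAYBE},\qquad c_1\to u_0^{\ONE}{u_0'}^{\ONE},\qquad c_{j+1}\to c_j^{\ONE},\qquad t_j\to c_j^{\ONE}\qquad(j\ge1).
\]
The type $u_j$ describes paths of length at most $j$. The types $c_j$ are disjoint from each other and from all $u_j$.

Treat the $\sigma k$ contexts $(t_j,a)$ one after another. As long as one of $u_1,\dots,u_k$ is missing from the fragment, take the least missing $u_r$, add $u_r^{\MAYBE}$, and remove $u_{r-1}^{\MAYBE}$ if $r>1$. The sum of the indices present grows by one, so there are $k(k+1)/2$ steps per context.

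No definition refers to $t_j$, so a step affects only that type, and no node loses it. A node that gains it has a child of type $c_j$ and at least one further child, and all its further children are paths. Such a node had no type before. Finally, the number of $a$-children that may be paths of length exactly $r$ grows by one. So the languages strictly increase.
\end{proof}

We turn to the remaining polynomial case. Its proof rests on the fact that, without the arity $\ONE$, every mandatory type is unbounded.

\begin{theorem}
\label{thm:noone}
The height of $\SZ(\{\MAYBE,\PLUS,\MANY\})$ is $O(\sigma^4n^{12})$.
\end{theorem}

We fix a chain in this class and partition its times into $O(\sigma^3n^8)$ calm intervals. The theorem then follows from Proposition~\ref{prop:calm}. Write $s\sim_it$ if some typeset of $X_i$ contains both $s$ and $t$.

\begin{claim}
\label{cl:together}
Let $s\sim_it$, $T\in X_i$, and $j\ge i$. If $S_i(s,a)$ and $S_j(t,a)$ absorb $T$, then so does $S_i(t,a)$.
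\end{claim}

\begin{proof}
Take $w$ over $X_i$ with $s,t\in F_i(w)=F_j(w)$. Obtain $w'$ by adding $n+1$ copies of $T$ to $w_a$. Then $s\in F_i(w')$ and $t\in F_j(w')$, so $t\in F_i(w')$ by~\eqref{eq:stable}. Condition (U) allows at most $n$ members that are not absorbed.
\end{proof}

We cut the sequence of times in three rounds.

\paragraph{Eras.}
First cut at each step that changes the relation $\sim$ or some $\alpha^C$. The relation only grows, and at most $n^2$ steps change each $\alpha^C$, so we obtain $O(\sigma n^3)$ intervals, called \emph{eras}. Within an era we drop the index of $\sim$. For times $i\le j$ of one era and any context $C$:
\begin{itemize}
\item[(E1)] A bag over $X_i$ satisfies (L) for $S_i(C)$ iff it does for $S_j(C)$.
\item[(E2)] A typeset $T\in X_i$ contains a mandatory type of $S_i(C)$ iff it contains one of $S_j(C)$.
\end{itemize}
The first follows from Lemma~\ref{lem:hall}(a). The second holds because $T$ contains $\alpha(\emptyset)-\alpha(T)$ mandatory types.

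\paragraph{Epochs.}
Let $s\sim t$. A \emph{substitute} for $(a,s,t)$ at time $i$ is a typeset of $X_i$ that is absorbed by $S_i(s,a)$, is not absorbed by $S_i(t,a)$, and contains no mandatory type of $S_i(u,a)$ for any $u\sim s$. It remains a substitute for the rest of the era: the three conditions persist by Lemma~\ref{lem:hall}(b), Claim~\ref{cl:together}, and (E2), respectively. Cut each era whenever a triple gets its first substitute. This gives at most $\sigma n^2+1$ \emph{epochs} per era.

\paragraph{Phases.}
Consider an epoch with last time $e$. For each context $C$ and time $i$ of the epoch, put
\[
V^C_i=\{B\in\cB_i\mid\beta^C_e(B)<\infty\}.
\]
These families increase, and $\beta^C$ is finite and nondecreasing on them up to time $e$. By Lemma~\ref{lem:linear}, at most $n^2$ steps $i$ of the epoch change $\beta^C$ on $V_i^C$. Cutting at these steps gives at most $\sigma n^3+1$ \emph{phases} per epoch, and $O(\sigma^3n^8)$ in total.

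\begin{claim}
Every phase $[p,q]$ is calm.
\end{claim}

\begin{proof}
Let $w$ be over $X_p$ and $s\in F_q(w)$. We construct $w'$ over $X_p$ with $s\in F_p(w')\subseteq F_q(w)$. Since then $F_p(w')\in X_p$, the claim follows from Lemma~\ref{lem:lift} with $S=S'=S_q$ and $X=X_p$.

Let $e$ be the last time of the epoch, so that $F_e(w)=F_q(w)$ by~\eqref{eq:stable}. Call a member $T$ of $w_a$ \emph{pending} if it is absorbed by $S_e(s,a)$ but not by $S_p(s,a)$. By Claim~\ref{cl:together}, no fragment $S_p(u,a)$ with $u\sim s$ absorbs a pending $T$. As mandatory types are unbounded, $T$ contains no mandatory type of these fragments. By (E2), the same is true at time $e$.

Consequently, if $t\sim s$ and $S_e(t,a)$ fails to absorb some pending member of $w_a$, that member is a substitute for $(a,s,t)$ at time $e$. Since $p$ is in the same epoch, the triple has a substitute at time $p$ as well. For every such triple, add $n+1$ copies of a substitute at time $p$ to $w_a$. Then delete all pending members, and call the result $w'$.

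\emph{We have $s\in F_p(w')$.} Fix a label $a$. By (E1), $w_a$ satisfies (L) for $S_p(s,a)$. The members used for this are absorbed at time $p$, so they were not deleted. For (U), note that the members of $w'_a$ not absorbed by $S_p(s,a)$ are members of $w_a$ not absorbed by $S_e(s,a)$. The union $B$ of any $k$ of them lies in $V_p^{(s,a)}$. Hence $k\le\beta_q(B)=\beta_p(B)$, and Hall's theorem gives (U).

\emph{We have $F_p(w')\subseteq F_e(w)$.} Let $t\in F_p(w')$, so that $t\sim s$, and fix a label $a$. The added substitutes contain no mandatory type of $S_p(t,a)$. So $w_a$ satisfies (L) for $S_p(t,a)$, and by (E1) for $S_e(t,a)$. Next, $S_e(t,a)$ absorbs every pending member of $w_a$. Otherwise $w'_a$ would have $n+1$ members not absorbed by $S_p(t,a)$, contradicting $t\in F_p(w')$. Thus all members of $w_a$ not absorbed by $S_e(t,a)$ are still in $w'_a$. Since $t\in F_e(w')$ by~\eqref{eq:stable}, they satisfy (U). Hence $t\in F_e(w)$.
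\end{proof}

\section{Exponentially long chains}
\label{sec:lower}

We build shape graphs under which the types of a node compute one step of a counter from the types of its children. In $S_i$, the $i$th state of the counter is \emph{locked}: a node may have only boundedly many unflagged children in that state. A node with few unflagged children is itself flagged. So $S_i$ cannot produce an unflagged node in the next state, and moving the lock to that state invalidates no data.

\begin{theorem}
\label{thm:lower}
With one label, $\SZ$ has a chain of length $2^{n-O(n\log\log n/\log n)}$. The classes $\SZ(\{\ONE,\PLUS\})$ and $\SZ(\{\ONE,\MANY\})$ have chains of length $2^{n/2-o(n)}$ and $2^{n/4-o(n)}$, respectively.
\end{theorem}

\paragraph{The counter.}
Take integers $m\ge2$ and $d\ge4$, and let $K=\{1,\dots,d,\star\}$. Name the $\lfloor d/2\rfloor$-element subsets of $\{1,\dots,d\}$ by a marker $\#$ and the digits $\mathbf 0,\mathbf 1,\dots$ of base $g=\binom{d}{\lfloor d/2\rfloor}-1$. Put $\$=\{\star\}$.

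A \emph{configuration} is a tuple $Y=(Y_0;Y_1,\dots,Y_m)$ of subsets of $K$. We identify it with the set of \emph{features} $\{(p,b)\mid b\in Y_p\}$, a subset of $\Lambda=\{0,\dots,m\}\times K$. It is a \emph{state} if $Y_0\in\{\mathbf0,\mathbf1\}$ and each other $Y_p$ is a digit or $\#$. All states have the same size.

An \emph{instruction} is a quadruple $\iota=(A,B,A',B')$ of subsets of $K$. It \emph{applies} to $Y$ if $Y_0\subseteq A$ and $Y_1\subseteq B$, and its result is $\iota(Y)=(A';Y_2,\dots,Y_m,B')$. The \emph{legal} instructions are
\[
\mathit{start}=(K,K,\$,\$),\qquad \mathit{fill}=(\$,K,\$,\mathbf0),\qquad \mathit{launch}=(\$,K,\mathbf1,\#),
\]
and the \emph{counting} instructions $(c,\#,\mathbf1,\#)$ and $(c,x,c',x')$. Here $c,c'\in\{\mathbf0,\mathbf1\}$ are carries and $x,x'$ are digits with $x+c=gc'+x'$.

Exactly one counting instruction applies to a state, and its result is a state, the \emph{successor}. Let $Y^0=(\mathbf1;\mathbf0,\dots,\mathbf0,\#)$, and let $Y^{i+1}$ be the successor of $Y^i$. Every $m$ steps increment a number with $m-1$ digits, so this sequence contains at least $N=g^{m-1}$ different states. As it is deterministic, $Y^0,\dots,Y^{N-1}$ are distinct.

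A graph need not run the counter faithfully, so we need an invariant that tolerates additional features. Call $Y$ \emph{$i$-safe} if one of the following holds.
\begin{enumerate}
\item[(1)] $\$\subseteq Y_0$, and for some $p\ge0$ we have $\$\subseteq Y_p$ and $\mathbf0\subseteq Y_{p'}$ for all $p'>p$.
\item[(2)] $Y_0$ includes $\mathbf0$ or $\mathbf1$, and $\$\subseteq Y_p$ for some $p\ge1$.
\item[(3)] $Y$ strictly includes a state.
\item[(4)] $Y=Y^j$ for some $j\le i$.
\end{enumerate}
Supersets of $i$-safe configurations are $i$-safe. The only $i$-safe configurations included in a state are $Y^0,\dots,Y^i$.

\begin{claim}
\label{cl:counter}
If $Y\ne Y^i$ is $i$-safe and a legal instruction $\iota$ applies to $Y$, then $\iota(Y)$ is $i$-safe.
\end{claim}

\begin{proof}
The result of $\mathit{start}$ satisfies (1) with $p=m$, so let $\iota\neq\mathit{start}$. In case (1), $\iota$ is $\mathit{fill}$ or $\mathit{launch}$. The former preserves (1), with $\max(p-1,0)$ in place of $p$. The latter gives (2) if $p\ge2$, and a superset of $Y^0$ if $p\le1$.

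In the other cases $Y_0\not\subseteq\$$, so $\iota$ is a counting instruction. In case (2) this forces $p\ge2$, and (2) is preserved. In case (3), comparing sizes shows that $Y$ agrees with the included state at positions $0$ and $1$. Its additional features therefore survive, and $\iota(Y)$ strictly includes the successor. In case (4) we have $j<i$ and $\iota(Y)=Y^{j+1}$.
\end{proof}

\paragraph{Registers.}
The types $\leaf$ and $\leaf'$ have empty definitions. Let $\ell=4(d+1)+1$. For each word $P\in\{0,1,\bullet\}^{\le\ell}$ there is a \emph{register type} $R_P$:
\[
R_\varepsilon\to\leaf^{\ONE},\qquad R_{0P}\to R_P^{\ONE}\,\leaf^{\ONE},\qquad R_{1P}\to R_P^{\ONE}\,\leaf^{\ONE}\,\leaf'^{\PLUS},\qquad R_{\bullet P}\to R_P^{\ONE}\,\leaf^{\PLUS}.
\]
A register is thus a path that spells a binary word, with one leaf for $0$ and several for $1$. Its first node has type $R_P$ iff the word matches $P$, where $\bullet$ is a wildcard. A word of length $\ell$ encodes an instruction $(A,B,A',B')$, by four indicator vectors, and one more bit. The register is \emph{marked} if that bit is $1$. We write $\Reg[\dots]$ for the atom $R_P^{\ONE}$, where $P$ has length $\ell$ and fixes only the bits specified in the brackets.

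\paragraph{Gates.}
The remaining types are \emph{gate types}. There are two of them, $k_\lambda$ and $r_\lambda$, for each feature $\lambda$, and a set $\Phi$ of \emph{flags} listed below. For $0\le i<N$ put
\[
D_i=\prod_{\varphi\in\Phi}\varphi^{\PLUS}\prod_{\lambda\in Y^i}k_\lambda^{\ONE}\prod_{\lambda\notin Y^i}k_\lambda^{\PLUS},\qquad\qquad
D_\circ=\prod_{\varphi\in\Phi}\varphi^{\PLUS}\prod_{\lambda\in\Lambda}k_\lambda^{\ONE}.
\]
Let $D_i^\lambda$ be $D_i$ with $k_\lambda$ replaced by $r_\lambda$. It serves to read the feature $\lambda$ from a child. The shape graph $S_i$ defines
\[
k_{(0,b)}\to\Reg[b\in A']\,D_i,\qquad k_{(p,b)}\to\Reg[\,]\,D_i^{(p+1,b)}\ \ (0<p<m),\qquad k_{(m,b)}\to\Reg[b\in B']\,D_i.
\]
The type $r_\lambda$ is defined like $k_\lambda$, except that the register must also be marked. The flags are
\begin{align*}
\mathsf{unmarked}&\to\Reg[\text{not marked}]\,D_i,\\
\mathsf{illegal}_\iota&\to\Reg[\iota]\,D_i&&\text{for each illegal }\iota,\\
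\mathsf{misfit}_{\iota,\lambda}&\to\Reg[\iota]\,D_i^\lambda&&\text{for legal $\iota$ and }\lambda\in\bigl(\{0\}\times(K\setminus A)\bigr)\cup\bigl(\{1\}\times(K\setminus B)\bigr),\\
\mathsf{few}_\iota&\to\Reg[\iota]\,D_\circ&&\text{for each legal }\iota\ne\mathit{start}.
\end{align*}
This is the \emph{padded} version of $S_i$, which uses only $\ONE$ and $\PLUS$. The \emph{lean} version uses all arities and about half as many types. To obtain it, lower every minimum arity in $D_i$, $D_\circ$, and $D_i^\lambda$ to $0$, except that of $r_\lambda$ in $D_i^\lambda$. Then drop the definition of $r_\lambda$ and treat $r_\lambda$ as another name for $k_\lambda$. The claims below hold for both versions. In both, condition (L) does not depend on $i$.

Under any typing, a node with a leaf type has no children, a node with a register type has a leaf child, and a node with a gate type has children but no leaf child. These three kinds are therefore disjoint. A \emph{gate node} has one register child, and its other children are gate nodes. We say that it \emph{matches} a fragment if the typesets of its gate children do. Its \emph{configuration} is the set of $\lambda$ for which it has type $k_\lambda$. It is \emph{clean} if it has no flag.

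\begin{claim}
\label{cl:basic}
Consider the typing of a graph by $S_j$.
\begin{enumerate}
\item[\rm(a)] Every gate node matches $D_j$, and a clean node has $r_\lambda$ iff it has $k_\lambda$.
\item[\rm(b)] For all $i$ and $\lambda$, each of $D_i$ and $D_i^\lambda$ absorbs the typesets of all gate nodes except the clean ones with configuration included in $Y^i$. At any gate node, {\rm(U)} holds for $D_i$ iff it holds for $D_i^\lambda$.
\end{enumerate}
\end{claim}

\begin{proof}
Every node with $r_\lambda$ has $k_\lambda$, and the arities of $D_\circ$ and $D_j^\lambda$ are contained in the corresponding arities of $D_j$. So a node matching either of them matches $D_j$. A clean node lacks the flag $\mathsf{unmarked}$, so its register is marked. This proves (a). For (b), flagged nodes are always absorbed, and on clean nodes $r_\lambda$ and $k_\lambda$ are interchangeable.
\end{proof}

\begin{claim}
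\label{cl:safe}
In the typing of any graph by $S_i$, every clean node has an $i$-safe configuration.
\end{claim}

\begin{proof}
Let $\tau$ be the typing, and let $W$ be the set of clean nodes whose configuration is not $i$-safe. Consider $v\in W$, with instruction $\iota=(A,B,A',B')$ in its register. Since $v$ matches $D_i$, the instruction is legal, and the configuration of $v$ has $A'$ at position $0$ and $B'$ at position $m$. In particular $\iota\ne\mathit{start}$. Obtain $\tau^*$ from $\tau$ by giving each $v\in W$ its flag $\mathsf{few}_\iota$. We show that $\tau^*$ is valid. As $\tau$ is the greatest valid map, this implies $W=\emptyset$.

Only the new flags need checking. Fix $v\in W$ and an assignment of its gate children to atoms that witnesses $D_i$ under $\tau$. For each atom in use, choose one of its children as its representative, and call the other gate children \emph{spare}. If every spare child has a flag under $\tau^*$, reassign each to such a flag. This shows that $v$ matches $D_\circ$ under $\tau^*$, as required.

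Otherwise some spare child $u$ is clean under $\tau$ and not in $W$, so its configuration $Y$ is $i$-safe. Being spare, $u$ is assigned to an unbounded atom, and hence $Y\ne Y^i$. For each $\lambda\in Y$, the node $v$ matches $D_i^\lambda$ under $\tau$. Indeed, (U) holds by Claim~\ref{cl:basic}(b), and for (L) we use $u$ for $r_\lambda$ and the representatives for the other atoms.

Since $v$ has no $\mathsf{misfit}$ flag, $\iota$ applies to $Y$. By the definitions of the types $k_\lambda$, the configuration of $v$ includes $\iota(Y)$. It is $i$-safe by Claim~\ref{cl:counter}, contradicting $v\in W$.
\end{proof}

\begin{claim}
\label{cl:include}
$L(S_i)\subseteq L(S_{i+1})$ for $0\le i<N-1$.
\end{claim}

\begin{proof}
Take a graph in $L(S_i)$ with typing $\tau$, and let $\tau'$ be its typing by $S_{i+1}$. The two shape graphs differ only in condition (U) of the fragments $D_i$ and $D_i^\lambda$.

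By Claim~\ref{cl:safe}, no clean node of $\tau$ has a configuration included in $Y^{i+1}$. Under $\tau$, the fragments $D_{i+1}$ and $D^\lambda_{i+1}$ therefore absorb all gate nodes. So $\tau$ is valid for $S_{i+1}$, and $\tau\subseteq\tau'$.

Conversely, let $v$ be a gate node of $\tau'$. As $\emptyset\ne\tau(v)\subseteq\tau'(v)$, it is a gate node of $\tau$. So it matches $D_i$ under $\tau$, and hence under $\tau'$. By Claim~\ref{cl:basic}(b), condition (U) holds at $v$ under $\tau'$ for $D_i$ and for every $D_i^\lambda$. So $\tau'$ is valid for $S_i$, and $\tau'\subseteq\tau$.
\end{proof}

\begin{claim}
\label{cl:strict}
For $0\le i<N$, some graph in $L(S_i)$ has a clean node with configuration $Y^i$.
\end{claim}

\begin{proof}
In the padded version, begin with the skeleton of $S_0$, and call its nodes $k_\lambda$ and $\varphi\in\Phi$ \emph{pads}. In the skeleton every wildcard is realized by the bit $0$. So each pad has the flag $\mathsf{unmarked}$ and no type $r_\lambda$. In the lean version, begin with the empty graph and use no pads.

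Suppose that the current graph is in $L(S_j)$ and has a clean node $u$ with configuration $Y\not\subseteq Y^j$. Let $\iota$ be a legal instruction that applies to $Y$. Add $n$ copies of $u$ with the same children as $u$, and a marked register holding $\iota$. Then add a node $v$ whose children are this register, the pads, $u$, and its copies.

Under $S_j$ all gate children of $v$ are absorbed by $D_j$, and the pads fill its mandatory atoms. So $v$ matches $D_j$, and it matches $D_j^\lambda$ iff $\lambda\in Y$. It does not match $D_\circ$, because it has $n+1$ clean children. Hence the new graph is in $L(S_j)$, and $v$ is clean with configuration $\iota(Y)$.

The same construction with $\iota=\mathit{start}$ and without $u$ gives a clean node with configuration $(\$;\emptyset,\dots,\emptyset,\$)$, since there is no flag $\mathsf{few}_{\mathit{start}}$. Under $S_0$, we reach $Y^0$ from it by applying $\mathit{fill}$ $m-1$ times and then $\mathit{launch}$. The graph for $Y^i$ belongs to $L(S_{i+1})$ by Claim~\ref{cl:include}. As $Y^i\not\subseteq Y^{i+1}$, one counting instruction gives the graph for $Y^{i+1}$.
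\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i<N-1$ the state $Y^{i+1}$ is not $i$-safe. By Claims~\ref{cl:safe}--\ref{cl:strict}, the sequence $S_0,\dots,S_{N-1}$ is therefore a chain.

There are $O(81^d)$ register types and flags. For $d=\lfloor(\log_2n)/10\rfloor$ this is $O(n^{2/3})$. The lean version has $(m+1)(d+1)$ further types. Take $m$ as large as $n$ allows, and make any unused types copies of $\leaf$. Since $\log_2g\ge d-O(\log d)$, we get
\[
\log_2N=(m-1)\log_2g\ \ge\ n-O(n\log\log n/\log n).
\]
The padded version has $2(m+1)(d+1)$ further types, which gives $n/2-o(n)$.

For $\{\ONE,\MANY\}$, start from the padded version. Give each type $u$ a twin $\hat u$ with the same definition, and replace every atom $u^{\PLUS}$ by $u^{\ONE}\hat u^{\MANY}$. Adding twins to an old typing gives a valid map for the new shape graph. Conversely, twins hold at the same nodes in a new typing, so deleting them gives a valid map for the old one. The typings thus correspond, and the chain is preserved with twice as many types.
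\end{proof}

A set $M$ not covered by part~2 of Theorem~\ref{thm:main} is contained in $\{\ONE,\MAYBE\}$ or in $\{\MAYBE,\PLUS,\MANY\}$. So Theorem~\ref{thm:main} follows from Theorems~\ref{thm:general}, \ref{thm:noone}, and~\ref{thm:lower} and Proposition~\ref{prop:bounded}.

\section{Related work}
\label{sec:related}

The closest work is that of Groz et al.~\cite{GLSW21}. We take from it typed languages, contexts, typesets, obfuscated types, and the idea of relating arities to occurrence counts, but our proofs do not depend on its theorems. The same authors study limitations of shape graph inference, and algorithms for it, in~\cite{GLSW22}. Gortworst et al.~\cite{GOOT26} determine the complexity of fitting a shape in a fragment of recursive SHACL to a given set of examples. We know of no earlier bound on the number of revisions for shape graphs other than the number $5^{\sigma n^2}$ of schemas.

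Staworko and Wieczorek~\cite{SW19} show that the smallest counterexample to containment of two shape graphs can be exponentially large, and~\cite{GLSW21} invokes this for the size of characteristic graphs. That bound concerns the amount of data needed to separate two schemas. It does not force many revisions, since a learner may wait for the data to arrive. Matching and flow arguments, as in Lemmas~\ref{lem:split} and~\ref{lem:hall}(a), are standard in ShEx validation~\cite{SBLHPS15,SW19}.

Mind changes are a classical cost measure for identification in the limit~\cite{Go67}. Learning with a bounded number of them was characterized by Mukouchi~\cite{Mu92} and by Lange and Zeugmann~\cite{LZ93}. Luo and Schulte~\cite{LS06} give a topological characterization for learners that need not be computable, and the learner of Proposition~\ref{prop:height} follows their strategy. These results turn the learning question into one about the structure of the language class. Our contribution is to answer that question for shape graphs.

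\section{Conclusions and future work}
\label{sec:conclusions}

For a fixed set of labels, inferring a shape graph with $n$ types from typed graphs takes $2^{n-o(n)}$ revisions in the worst case, whatever the computational power of the learner. Exponentially many revisions require both the multiplicity $\ONE$ and an unbounded multiplicity, as well as obfuscated types. Removing any one of the three gives a polynomial bound.

We have not optimized the polynomial in Theorem~\ref{thm:noone}, nor the constants in the exponents for $\{\ONE,\PLUS\}$ and $\{\ONE,\MANY\}$. Our upper bounds count revisions and say nothing about running time. It would be interesting to attain them with efficient learners that have small characteristic graphs. Finally, our proofs use the greatest fixed point semantics of ShEx, and the question remains open for the other semantics of recursive shapes compared in~\cite{ABH26}.

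\begin{thebibliography}{99}

\bibitem{ABH26}
S.~Ahmetaj, I.~Boneva, J.~Hidders, et al.
Common foundations for recursive shape languages.
arXiv:2604.20946, 2026.

\bibitem{An90}
D.~Angluin.
Negative results for equivalence queries.
\emph{Machine Learning}, 5:121--150, 1990.

\bibitem{Go67}
E.~M. Gold.
Language identification in the limit.
\emph{Information and Control}, 10(5):447--474, 1967.

\bibitem{GOOT26}
B.~Gortworst, C.~Okulmus, M.~Ortiz, and A.-Y. Turhan.
Shapes from examples: Foundations of shape learning in recursive SHACL.
arXiv:2607.27934, 2026.

\bibitem{GLSW21}
B.~Groz, A.~Lemay, S.~Staworko, and P.~Wieczorek.
Inference of shape expression schemas from typed RDF graphs.
arXiv:2107.04891, 2021.

\bibitem{GLSW22}
B.~Groz, A.~Lemay, S.~Staworko, and P.~Wieczorek.
Inference of shape graphs for graph databases.
In \emph{ICDT}, LIPIcs 220, pages 14:1--14:20, 2022.

\bibitem{LZ93}
S.~Lange and T.~Zeugmann.
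Language learning with a bounded number of mind changes.
In \emph{STACS}, LNCS 665, pages 682--691, 1993.

\bibitem{Li88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem{LS06}
W.~Luo and O.~Schulte.
Mind change efficient learning.
\emph{Information and Computation}, 204(6):989--1011, 2006.

\bibitem{MD58}
N.~S. Mendelsohn and A.~L. Dulmage.
Some generalizations of the problem of distinct representatives.
\emph{Canadian Journal of Mathematics}, 10:230--241, 1958.

\bibitem{Mu92}
Y.~Mukouchi.
Inductive inference with bounded mind changes.
In \emph{ALT}, 1992.

\bibitem{SBLHPS15}
S.~Staworko, I.~Boneva, J.~E. Labra~Gayo, S.~Hym, E.~G. Prud'hommeaux, and H.~Solbrig.
Complexity and expressiveness of ShEx for RDF.
In \emph{ICDT}, 2015.

\bibitem{SW19}
S.~Staworko and P.~Wieczorek.
Containment of shape expression schemas for RDF.
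In \emph{PODS}, 2019. arXiv:1803.07303.

\end{thebibliography}

\end{document}
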